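# Policy Transparency Games with Any Number of Players: Exact Wedge Geometry and Optimal Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Policy Transparency Game, each player decides whether to commit publicly to a mixed action before a finite base game is played. Nguyen et al. (2026) reduced the two-player case to four payoff differences, called wedges. They left open both the multi-player case and the cost of certifying wedge signs over realizable games.

For every $n\ge2$, we determine exactly which first-stage payoff tables a finite base game can induce. Under optimistic selection there are only two restrictions: full transparency pays the same as full opacity, and a sole leader earns at least her simultaneous payoff. We also characterize the tables that can be induced with a unique second-stage equilibrium payoff at every transparency profile. Nine actions per player suffice in both cases, for every $n$. For $n\ge3$, every table with positive leader wedges comes from a polymatrix game, which is constant-sum whenever the table is. As a consequence, we obtain the instance-optimal cost of certifying wedge signs over realizable games, including its leading constant.

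## 1 Introduction

A firm that publishes its pricing algorithm gives up the ability to react and gains the ability to commit. In a market with many firms, the value of this exchange can depend on exactly which competitors have published theirs.

Policy Transparency Games (PTGs), introduced by Nguyen et al. (2026), model this decision in two stages. Players first choose between transparency and opacity. The transparent players then announce mixed actions, and the opaque players respond. The Transparency-Wedge Theorem of that paper describes the first-stage equilibria of a two-player PTG through a leader wedge and a follower wedge for each player.

That theorem takes the wedges as given. It does not say which values they can take, and it stops at two players. With $n$ players there are $n2^{n-1}$ wedges. Since they all derive from one base game, one might expect them to be related. Any relation would restrict the possible equilibria and could be exploited by a learner.

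We find all the relations. Under optimistic selection the $n$ leader wedges are nonnegative, and nothing else constrains the wedges. This freedom does not come from selecting among equilibria: for $n\ge3$, every such wedge vector occurs in a game whose second-stage equilibrium payoffs are unique.

### 1.1 Related Work

**Policy Transparency Games.** Nguyen et al. (2026) is the closest work. Besides the two-player reduction, it records that optimistic leader wedges are nonnegative, and it gives a three-player constant-sum game in which commitment helps. Its certification lower bound ranges over abstract payoff tables, and its authors point out that the bound may fail for realizable games.

**Stackelberg and Leadership Games.** Conitzer and Sandholm (2006) and von Stengel and Zamir (2010) studied commitment to mixed actions. We use two ideas from the latter: a leader can announce her Nash strategy, and she can break a follower's tie by a small perturbation. Leonardos and Melolidakis (2018) compare leader, follower and Nash payoffs in $2\times2$ games. With several leaders, even existence of equilibrium is delicate (Kulkarni and Shanbhag, 2014).

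**Endogenous Timing.** The first stage of a PTG is a form of the observable-delay game of Hamilton and Slutsky (1990, 1993). Castiglioni et al. (2019) let several leaders opt out of a joint correlated commitment, which is a different solution concept. We know of no earlier description of the payoffs that are jointly attainable across all sets of leaders.

**Universality and Polymatrix Games.** Datta (2003) showed that the Nash equilibrium set of a single game can be very general. Our problem is to make one game have prescribed, unique payoffs under $2^n$ orders of play. We adjust payoffs by terms that depend only on other players' messages, a device familiar from Groves (1973). Zero-sum polymatrix games retain a version of the minimax theorem (Cai et al., 2016), which makes them a natural place to look for a wedge reduction.

**Pure Exploration.** Rowland et al. (2019) learn the signs of unilateral deviations in general games. Our statistical tools are established ones: elimination (Even-Dar et al., 2006), change of measure (Kaufmann et al., 2016), optimal allocations (Garivier and Kaufmann, 2016), and exploration followed by verification (Karnin, 2016). Garivier et al. (2017) study the effect of order constraints. The new ingredient here is the set of alternatives that actual games provide.

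### 1.2 Contributions

Our first contribution is the exact wedge theorem (Theorem 1). For every $n\ge2$, it gives necessary and sufficient conditions for a table to be induced under optimistic selection, and for it to be induced with no selection at all. These characterizations go beyond the earlier theorem already for two players.

Second, we show that pairwise separability of payoffs yields no wedge reduction when $n\ge3$ (Theorem 2). Even constant-sum polymatrix games induce every constant-sum table with positive leader wedges. For two players, constant-sum games have all wedges equal to zero.

Third, we solve the realization-specific certification problem (Theorem 3). The optimal expected number of samples is $(C(U)+o(1))\log(1/\delta)$, where $C(U)$ is the value of an explicit convex program. For two players, this can be smaller than the oracle complexity of Nguyen et al. by an unbounded factor.

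### 1.3 Paper Organization

Section 2 fixes the model. Section 3 states the structural theorems, and Section 4 treats certification. Section 5 gives examples and limitations. Appendix A contains a three-player example, and Appendix B contains the full proofs.

## 2 Model and Preliminaries

### 2.1 Base Games

A base game has players $[n]=\{1,\dots,n\}$, finite action sets, and payoffs $u_i$. We write $x=(x_1,\dots,x_n)$ for a profile of mixed actions. Any function that is affine in each $x_k$ is the mixed extension of its values on pure profiles, so we may define payoffs directly on mixed profiles.

A game is *polymatrix* if each $u_i$ is a sum of terms, each involving at most one player other than $i$. It is *constant-sum* if $\sum_i u_i$ is constant.

### 2.2 Policy Transparency Games

In Stage 1 the players simultaneously choose whether to be transparent. We identify a transparency profile with the set $T\subseteq[n]$ of transparent players, or *leaders*. The other players are *followers*. We call $T$ *split* if $\emptyset\ne T\ne[n]$.

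In Stage 2 the leaders simultaneously announce binding mixed actions $x_T$. The followers observe $x_T$ and then move simultaneously.

**Definition 1 (Tables and Wedges).** A *table* assigns a vector $U(T)\in\mathbb R^n$ to each $T\subseteq[n]$, subject to $U(\emptyset)=U([n])=:N$. Its *wedges* are
$$\Delta_i(S)=U_i(S\cup\{i\})-U_i(S),\qquad S\subseteq[n]\setminus\{i\}.$$
The *leader wedge* is $\ell_i=\Delta_i(\emptyset)$, and the *follower wedge* is $f_i=-\Delta_i([n]\setminus\{i\})$. A table is *constant-sum* if $\sum_iU_i(T)$ does not depend on $T$.

### 2.3 Equilibrium Concepts

**Definition 2 (Stage-2 Equilibrium).** A *response rule* $\beta$ assigns to every $x_T$ a Nash equilibrium of the resulting game among the followers. A pair $(x_T,\beta)$ is a *Stage-2 equilibrium* if no leader gains by changing her own announcement when the followers respond by $\beta$. Its *outcome* is $(x_T,\beta(x_T))$. We write $X(T)$ for the set of payoff vectors of these outcomes.

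This is subgame perfection with deterministically chosen announcements. At $T=\emptyset$ and $T=[n]$, the outcomes are the Nash equilibria of the base game.

**Definition 3 (Selection).** A *protocol* selects $U(T)\in X(T)$ for every $T$, with $U(\emptyset)=U([n])$, and so induces a table. It is *optimistic* if, for each $i$, the vector $U(\{i\})$ maximizes player $i$'s payoff over $X(\{i\})$. A game is *selection-free* if every $X(T)$ has exactly one element.

For two players, optimistic selection is the Strong Stackelberg convention that Nguyen et al. use by default. A selection-free game has exactly one protocol, and that protocol is optimistic.

**Remark 1 (Unrestricted protocols).** If the protocol is unrestricted, realization is trivial. Let each player choose whether her cyclic successor receives $M$ or $-M$. With a constant response rule, every mixed profile is an outcome, so $X(T)=[-M,M]^n$ for all $T$. The protocol can then pick any table with entries in this range. Definition 3 isolates the cases in which the game itself must produce the table.

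### 2.4 Standing Assumptions

**Assumption 1.** The base game is finite, $n\ge2$, and transparency has no direct cost.

**Assumption 2 (Section 4 only).** The learner sees only *profile pulls*. A pull of $T$ returns $U(T)+\xi$. Conditional on the past, each coordinate of $\xi$ is centered and $\sigma^2$-sub-Gaussian, with $\sigma>0$ known.

## 3 The $n$-Player Characterization

### 3.1 The Exact Wedge Theorem

**Theorem 1 (Exact Transparency-Wedge Theorem).** *Let $n\ge2$ and let $U$ be a table.*

*(a) Transparency probabilities $q\in[0,1]^n$ form a Stage-1 equilibrium if and only if, for each $i$, the quantity*
$$D_i(q)=\sum_{S\subseteq[n]\setminus\{i\}}\Delta_i(S)\prod_{k\in S}q_k\prod_{k\notin S\cup\{i\}}(1-q_k)$$
*is nonnegative when $q_i>0$ and nonpositive when $q_i<1$.*

*(b) Some finite game induces $U$ under an optimistic protocol if and only if $\ell_i\ge0$ for every $i$.*

*(c) Some selection-free finite game induces $U$ if and only if, for every $i$, either $\ell_i>0$ or $U(\{i\})=N$.*

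*In (b) and (c), the game can be chosen to have nine actions per player and to be solvable by two rounds of strict dominance. If all $\ell_i>0$, it has a unique Stage-2 outcome at every $T$.*

Part (a) is elementary, and for $n=2$ it gives the equilibrium conditions of Nguyen et al. (2026, Theorem 1). The substance is sufficiency in (b) and (c).

*Proof Sketch.* Arrange the players on a cycle. Each player has costly signals, which a neighbor rewards once their probability reaches $2/3$. Only a follower can react, so only the ends of the arcs of $T$ signal in equilibrium. Their signals identify $T$. A checksum modulo 3 allows $T$ to be recovered even after any one player's signal is erased, apart from one harmless ambiguity.

Player $i$ can therefore be paid the prescribed amount as a function of the other players' signals. Such a payment changes no incentive, because followers never signal and other leaders cannot react. An additional alarm action handles the boundary case $\ell_i=0$. The full proof is in Appendix B.2. □

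**Corollary 1 (Realizable wedges).** *The wedge vectors induced under optimistic protocols are exactly those with $\ell_1,\dots,\ell_n\ge0$. For $n\ge3$, selection-free games induce all of them. For $n=2$, selection-free games induce exactly those in which each $i$ has $\ell_i>0$ or $\ell_i=f_{3-i}=0$.*

*Proof.* Given the wedges, set $U_i([n])=0$ and $U_i([n]\setminus\{i\})=f_i$. For every other $S\not\ni i$, set $U_i(S)=0$ and $U_i(S\cup\{i\})=\Delta_i(S)$. This is a table with $N=0$, so (b) gives the first claim. If $n\ge3$, then $U_k(\{i\})=0$ for $k\ne i$, so (c) applies. For $n=2$, the stated condition is that of (c). □

**Corollary 2 (Every binary game occurs).** *Let $\Gamma$ be any game with $n-1$ players and actions $\{0,1\}$, with profiles written as subsets of $[n-1]$. There is a selection-free $n$-player game in which transparency is strictly dominant for player $n$ and $U_i(S\cup\{n\})=\Gamma_i(S)$ for all $i<n$ and $S\subseteq[n-1]$.*

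*Proof.* For $i<n$, put $N_i=\Gamma_i([n-1])$ and $U_i(S)=N_i+1$ for nonempty $S\subseteq[n-1]$. Let $U_n$ equal $1$ at $\{n\}$, $-1$ at nonempty subsets of $[n-1]$, and $0$ elsewhere. All leader wedges and all wedges of player $n$ equal $1$. Apply (c). □

### 3.2 Polymatrix and Constant-Sum Games

Nguyen et al. name separable payoffs as a possible route to a multi-player reduction. For pairwise separability, the next theorem closes this route.

**Theorem 2 (Polymatrix Realization).** *Let $n\ge3$, and let $U$ be a table with all $\ell_i>0$. Then $U$ is induced by a selection-free polymatrix game with $2^n-1$ actions per player. If $U$ is constant-sum, the game can be chosen constant-sum.*

*Proof Sketch.* Each leader sends one follower a signal that names the whole set $T$. The reward triggered by the follower is paid by a third player, so all incentives come from transfers. A follower's tie-breaking can now move payoff between leaders. Summing the leaders' guarantees shows that it cannot change any equilibrium payoff. The full proof is in Appendix B.3. □

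**Remark 2 (Exponentially many actions are needed).** A profile is a Stage-2 outcome exactly when the followers are in equilibrium and every deviation of a leader admits a follower equilibrium that makes it unprofitable. This is a first-order condition over the reals. Hence the map from a selection-free game to its table is semialgebraic, and it cannot raise dimension. Polymatrix games with at most $m$ actions per player have at most $n(n-1)m^2$ parameters. The tables in Theorem 2 form a set of dimension $n(2^n-1)$. Realizing all of them therefore requires $m^2\ge(2^n-1)/(n-1)$.

## 4 Learning Transparency Choices

### 4.1 Certification over Realizable Games

The task is to identify the signs of all wedges, which are assumed to be nonzero. Let $\Theta$ be the set of tables with positive leader wedges and no zero wedge. By Theorem 1, these are exactly the instances that arise under optimistic protocols. A certifier is *$\delta$-correct* if, on every instance in $\Theta$, it stops almost surely and errs with probability at most $\delta$. Let $\tau$ be its total number of pulls.

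Let $\mathcal P$ be the set of profiles, with $\emptyset$ and $[n]$ identified. Let $\mathcal W$ be the set of pairs $e=(i,S)$ with $\emptyset\ne S\subseteq[n]\setminus\{i\}$, and put $W=|\mathcal W|$. These pairs index the wedges other than the leader wedges. We call $e$ *incident* to $S$ and to $S\cup\{i\}$.

View $U_i$ as a vector in $\mathbb R^{\mathcal P}$, and define the closed convex cone
$$K_e(U)=\{z\in\mathbb R^{\mathcal P}:\ z_{\{i\}}\ge z_\emptyset,\ \ \Delta_i(S)\,(z_{S\cup\{i\}}-z_S)\le0\}.$$
For $\mu\in(0,\infty)^{\mathcal P}$, let $\langle y,z\rangle_\mu=\sum_T\mu_Ty_Tz_T$, with norm $\|\cdot\|_\mu$, and let $|\mu|=\sum_T\mu_T$. Call $\mu$ *feasible for $U$* if
$$\|U_i-z\|_\mu^2\ge2\sigma^2\qquad\text{for all }e=(i,S)\in\mathcal W\text{ and }z\in K_e(U).$$
Let $d_T$ be the smallest magnitude of a wedge in $\mathcal W$ incident to $T$. Define
$$C(U)=\inf\{|\mu|:\mu\text{ is feasible for }U\},\qquad H(U)=\sigma^2\sum_{T\in\mathcal P}d_T^{-2}.$$

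**Algorithm 1: ELIMINATE$(\delta)$**

1. Declare all leader wedges positive, and mark all of $\mathcal W$ active.
2. In phase $p=1,2,\dots$, take $2^p$ fresh pulls of every profile incident to an active wedge. Let $h_p=\log(Wp(p+1)/\delta)$.
3. If the estimate of an active wedge from this phase exceeds $2\sigma\sqrt{h_p/2^p}$ in magnitude, record its sign and deactivate it. Stop when no wedge is active.

**Algorithm 2: CONE-CERTIFY$(\delta)$**

1. Put $b=\log(2/\delta)$, $\theta=b^{-1/10}$ and $k=(1+\theta)^2b$. Pull each profile in $\mathcal P$ exactly $\lceil\sqrt b\rceil$ times, obtaining an empirical table $V$. If $V\notin\Theta$ or $C(V)>b$, go to step 4.
2. Choose $\mu$ feasible for $V$ with $|\mu|\le C(V)+1/b$. Take $\lceil k\mu_T\rceil$ fresh pulls of each $T$, obtaining an empirical table $Y$.
3. For each $e=(i,S)$, let $z^e$ be the $\|\cdot\|_\mu$-projection of $V_i$ onto $K_e(V)$, and put $\nu^e=(V_i-z^e)/\|V_i-z^e\|_\mu$. If $\langle\nu^e,Y_i\rangle_\mu>\sqrt2\sigma/(1+\theta)$ for every $e$, return the signs of $V$.
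4. Run ELIMINATE$(\delta/2)$ on fresh pulls.

**Theorem 3 (Optimal certification over realizable games).** *Let $U\in\Theta$ and $\delta\in(0,1/4)$.*

*(a) Under independent $\mathcal N(0,\sigma^2)$ noise, every $\delta$-correct certifier satisfies $\mathbb E_U\tau\ge C(U)\,\mathrm{kl}(1-\delta,\delta)$, where $\mathrm{kl}$ is binary relative entropy. This holds even if correctness is required only on selection-free games with nine actions per player.*

*(b) CONE-CERTIFY is $\delta$-correct, and $\limsup_{\delta\to0}\mathbb E_U\tau/\log(1/\delta)\le C(U)$.*

*(c) We have $H(U)\le C(U)\le4H(U)$. Moreover, ELIMINATE is $\delta$-correct, and its expected number of pulls of $T$ is*
$$O\Big(1+\frac{\sigma^2}{d_T^2}\Big[\log\frac W\delta+\log\log\Big(3+\frac{\sigma^2}{d_T^2}\Big)\Big]\Big).$$

Since $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$, parts (a) and (b) match with the same constant.

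*Proof Sketch.* By Theorem 1, a dense subset of $K_e(U)$ is realized by games in which wedge $e$ has the opposite sign. Change of measure then gives (a). Conversely, every realizable reversal of $e$ lies in this cone, so one linear test per wedge verifies a guess. The full proof is in Appendix B.4. □

## 5 Examples and Scope

**Two-player certification.** For $n=2$, Theorem 3 gives $C(U)\asymp\sigma^2(f_1^{-2}+f_2^{-2})$. The oracle complexity of Nguyen et al. has order $\sigma^2(f_1^{-2}+f_2^{-2}+\ell_1^{-2}+\ell_2^{-2})$, in units of $\log(1/\delta)$. By Remark 1, their lower bound is a realization bound for unrestricted protocols. Under their default optimistic protocol, the last two terms disappear.

**Cournot and Bertrand orderings.** Let $n=2$, $\ell_1=\ell_2=\ell>0$ and $f_1=f_2=f$. If $f<0$, as in Cournot competition, the constraint $z_{\{i\}}\ge z_\emptyset$ is slack at the projection. Feasibility becomes $1/\mu_\emptyset+1/\mu_{\{j\}}\le f^2/(2\sigma^2)$ for $j=1,2$, so
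$$C(U)=(6+4\sqrt2)\,\sigma^2/f^2.$$
If $f>\ell$, as in differentiated Bertrand competition, the cone of player $i$ forces $z_{\{i\}}\ge z_{\{3-i\}}$. Taking $\mu_{\{1\}}=\mu_{\{2\}}=4\sigma^2/(f-\ell)^2$ and $\mu_\emptyset\to0$ gives
$$C(U)\le8\sigma^2/(f-\ell)^2.$$
For small $\ell$, this is cheaper than the Cournot case with the same wedge magnitudes, and it spends almost nothing on the simultaneous profile.

**Two wedges per player do not suffice.** For $n\ge3$, fix any $\ell_i\ge0$ and any $f_i$. The profile $\{1\}$ is an equilibrium exactly when $\Delta_k(\{1\})\le0$ for all $k\ne1$. By Corollary 1, this can be made true or false without changing any $\ell_i$ or $f_i$.

**Limitations.** We do not claim that nine actions is the minimum. Theorem 2 does not cover $\ell_i=0$, and we do not treat anonymous base games. The exact constant in Theorem 3 concerns the limit $\delta\to0$ at a fixed instance.

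## 6 Conclusion

Under optimistic selection, nonnegativity of the leader wedges is the only restriction on transparency incentives, for any number of players. From three players on, requiring unique Stage-2 payoffs adds no further restriction on the wedges. The same geometry determines the optimal cost of certifying their signs. A low-dimensional multi-player theory must therefore rest on other assumptions: bounded action sets, dominance solvability and pairwise separability each fail to provide one.

## A A Three-Player Zero-Sum Example

With two players, an optimistic protocol always admits a pure transparency equilibrium. The profile $\{1\}$ is one if $f_2\ge0$, the profile $\{2\}$ is one if $f_1\ge0$, and $\{1,2\}$ is one otherwise.

With three players this fails, as the following table shows.

| $T$ | $U(T)$ | Profitable deviation |
|---|---|---|
| $\emptyset$ | $(0,0,0)$ | 1 joins |
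| $\{1\}$ | $(1,-1,0)$ | 2 joins |
| $\{1,2\}$ | $(-1,0,1)$ | 1 leaves |
| $\{2\}$ | $(0,1,-1)$ | 3 joins |
| $\{2,3\}$ | $(1,-1,0)$ | 2 leaves |
| $\{3\}$ | $(-1,0,1)$ | 1 joins |
| $\{1,3\}$ | $(0,1,-1)$ | 3 leaves |
| $\{1,2,3\}$ | $(0,0,0)$ | 3 leaves |

All leader wedges equal $1$. By Theorem 2, the table is induced by a selection-free zero-sum polymatrix game, and this game has no pure transparency equilibrium.

## B Full Proofs

### B.1 Two General Lemmas

**Lemma 1 (Necessity).** *Under an optimistic protocol, $\ell_i\ge0$. If $\ell_i=0$, then $N\in X(\{i\})$.*

*Proof.* Consider the profiles $x$ in which $x_{-i}$ is a follower equilibrium given $x_i$. They form a compact set that contains every Nash equilibrium and every Stage-2 outcome at $\{i\}$. Every maximizer of $u_i$ on this set is a Stage-2 outcome, whichever follower equilibria are played after other announcements. Hence $U_i(\{i\})$ equals the maximum, which is at least $N_i$. In case of equality, the selected Nash equilibrium is itself a maximizer. □

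**Lemma 2 (Neutral terms).** *Suppose that some strictly dominated actions of each player are designated as signals. Add to each $u_i$ a term that depends only on the probabilities which the other players give to their signals. Then the Stage-2 equilibria are unchanged at every $T$.*

*Proof.* The added term does not depend on $x_i$, so the follower equilibria after every announcement are unchanged. Followers never signal in these equilibria. When leader $i$ changes her announcement, the other leaders keep theirs, so her added term stays constant. □

### B.2 Proof of Theorem 1 (Exact Transparency-Wedge Theorem)

Part (a) holds because $D_i(q)$ is player $i$'s expected gain from transparency over opacity. Necessity in (b) and (c) follows from Lemma 1. For sufficiency, fix a table with all $\ell_i\ge0$. Player indices are read modulo $n$.

**Actions.** Each player has nine actions:

- four *signals*, namely $\mathsf{left}$ and $\mathsf{right}_c$ for $c\in\{0,1,2\}$;
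- five *passive* actions, namely $\mathsf{quiet}$ and $\mathsf{alarm}_D$ for $D\subseteq\{-,+\}$.

For a mixed profile $x$ and $d\in\{-,+\}$, write
$$\lambda_i=x_i(\mathsf{left}),\qquad\rho_i=\sum_cx_i(\mathsf{right}_c),\qquad s_i=\lambda_i+\rho_i,$$
$$\alpha_i=\sum_Dx_i(\mathsf{alarm}_D),\qquad r_i^d=\sum_{D\ni d}x_i(\mathsf{alarm}_D).$$

**Messages.** A *message* is a signal or the blank $\bot$. We say that $x_k$ *carries* $\bot$ if $s_k=0$, and that it carries the signal $a$ if $x_k(a)=s_k=2/3$.

Put $\phi_k^\bot=1-\frac32s_k$, and $\phi_k^a=\frac32x_k(a)$ for each signal $a$. For a function $w$ of the messages of the players other than $i$, define
$$\widetilde w(x)=\sum_{m_{-i}}w(m_{-i})\prod_{k\ne i}\phi_k^{m_k}.$$
This function is affine in each $x_k$ and depends only on the other players' signal probabilities. It equals $w(m_{-i})$ whenever each $k\ne i$ carries $m_k$.

Give the messages weights $|\bot|=0$, $|\mathsf{left}|=1$ and $|\mathsf{right}_c|=2$. Let $\psi_{i,c}(m_{-i})$ be $0$ if $\sum_{k\ne i}|m_k|\equiv c\pmod3$, and $1$ otherwise. Since weights ignore subscripts, $\widetilde\psi_{i,c}$ depends on $x_k$ only through $\lambda_k$ and $\rho_k$.

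**The core game.** Define
$$v_i(\mathsf{quiet})=v_i(\mathsf{left})=0,\qquad v_i(\mathsf{right}_c)=-\varepsilon\,\widetilde\psi_{i,c}(x),$$
$$v_i(\mathsf{alarm}_D)=\varepsilon\Big[\sum_{k\ne i}s_k-\tfrac13+\mathbf 1\{-\in D\}\big(\rho_{i-1}-\tfrac23\big)+\mathbf 1\{+\in D\}\big(\lambda_{i+1}-\tfrac23\big)\Big].$$
These values depend only on the other players' signal probabilities. Fix $\varepsilon>0$ so small that $|v_i(a)|\le1$ for all $i$, $a$ and $x$. The core payoff is
$$g_i(x)=\sum_ax_i(a)v_i(a)-s_i\Big(3+9\prod_{k\ne i}\alpha_k\Big)+(8+\ell_i)\,r_{i+1}^-+6\,r_{i-1}^+.\tag{1}$$
It is affine in each $x_k$. We call its last two terms *rewards*.

Every signal is strictly dominated by $\mathsf{quiet}$. Once the signals are removed, $\mathsf{quiet}$ strictly dominates every alarm. So the all-quiet profile, denoted $x^\emptyset=x^{[n]}$, is the unique Nash equilibrium, and $g(x^\emptyset)=0$.

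**Followers.** Followers never signal, so the values $v_j(a)$ are determined by the announcements. The follower equilibria are therefore exactly the profiles in which each follower $j$ mixes over passive actions that maximize $v_j$. For any player $j$, the best passive actions have the following properties.

- **(P1)** If $\sum_{k\ne j}s_k<1/3$, the only one is $\mathsf{quiet}$. If $\sum_{k\ne j}s_k>1/3$, all of them are alarms.
- **(P2)** If $\rho_{j-1}>2/3$, all of them are alarms with $-\in D$. If $\rho_{j-1}<2/3$, none is an alarm with $-\in D$. The same holds for $\lambda_{j+1}$ and $+$.

**A leader's problem.** Fix a split $T$, a leader $i$, the other leaders' announcements, and any response rule. The values $v_i(a)$ are then fixed. Let $p_i\in[0,1]$ be the largest value of $v_i$ on passive actions. Let $B_i$ be the rewards that $i$ receives from neighbors in $T$, and put $\pi_i=\prod_{k\in T\setminus\{i\}}\alpha_k$. Define three options and their *gains*:

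| Option | Available | Gain |
|---|---|---|
| silent | always | $0$ |
| right | if $i+1\notin T$ | $\gamma_i^R=\ell_i+6-6\pi_i+\frac23\big(\max_cv_i(\mathsf{right}_c)-p_i\big)$ |
| left | if $i-1\notin T$ | $\gamma_i^L=4-6\pi_i-\frac23p_i$ |

An announcement *implements* the silent option if it uses only best passive actions. It implements the right or left option if all of the following hold:

- it puts mass exactly $2/3$ on $v_i$-best signals of that direction;
- it puts mass $1/3$ on best passive actions;
- the neighbor in that direction responds by giving the corresponding reward with probability one.

**Lemma 3.** *Let $\gamma_i^*$ be the largest available gain. The supremum of leader $i$'s payoff is $B_i+p_i+\gamma_i^*$. An announcement attains it if and only if it implements an available option with gain $\gamma_i^*$.*

*Proof.* In the first two terms of (1), each unit of mass on a signal contributes at most $-2$. A unit of mass on a best passive action contributes $p_i\ge0$.

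Suppose that $i+1\notin T$ and $\rho_i\ge2/3$. By (P1), every follower raises an alarm, so the product in (1) equals $\pi_i$. Since $\lambda_i\le1/3$, (P2) shows that no follower gives the reward $6$. The payoff is thus at most
$$B_i+\tfrac13p_i+\tfrac23\big(\max_cv_i(\mathsf{right}_c)-3-9\pi_i\big)+8+\ell_i=B_i+p_i+\gamma_i^R.$$
Equality holds exactly when the right option is implemented.

If $i-1\notin T$ and $\lambda_i\ge2/3$, the same argument gives the bound $B_i+p_i+\gamma_i^L$, with equality exactly when the left option is implemented.

In all other cases, (P2) shows that no follower rewards $i$. Her payoff is at most $B_i+p_i$, with equality exactly when she implements the silent option.

Finally, for an available direction, put mass $2/3+\eta$ on a best signal and the rest on a best passive action. By (P2) this forces the reward, and the payoff tends to the corresponding bound as $\eta\downarrow0$. □

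**The intended outcomes.** Let $T$ be split. Call $i\in T$ a *right end* if $i+1\notin T$. Call $i\in T$ a *left end* if $i+1\in T$ and $i-1\notin T$. There is always a right end. If $|T|\ge2$, there are at least two ends, because $T$ either has two arcs or is one arc with a left end and a right end.

Define messages $m_i(T)$ as follows. A left end has $\mathsf{left}$. A right end $i$ has $\mathsf{right}_c$ with $c\equiv\sum_{k\ne i}|m_k(T)|\pmod 3$. Everyone else has $\bot$. The definition is not circular, since weights ignore subscripts. For $T\in\{\emptyset,[n]\}$, all messages are $\bot$.

For split $T$, define the profile $x^T$ as follows.

- Each end $i$ puts mass $2/3$ on $m_i(T)$.
- Each leader puts all her remaining mass on $\mathsf{alarm}_\emptyset$ if $|T|\ge2$, and on $\mathsf{quiet}$ if $|T|=1$.
- Each follower $j$ plays $\mathsf{alarm}_D$, where $-\in D$ exactly when $j-1$ is a right end, and $+\in D$ exactly when $j+1$ is a left end.

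In $x^T$, every player $k$ carries $m_k(T)$, and the followers are in equilibrium.

**Lemma 4.** *In the core game, $x^T$ is a Stage-2 outcome at $T$. It is the only one, unless $T=\{i\}$ and $\ell_i=0$. In that case the outcomes are $x^{\{i\}}$ and $x^\emptyset$.*

*Proof.* The cases $T=\emptyset$ and $T=[n]$ were settled above.

Let $T=\{i\}$. No other player signals, so $p_i=0$, and it is attained only by $\mathsf{quiet}$. The unique best right signal is $\mathsf{right}_0$, with value $0$, and $\pi_i=1$. The silent, right and left gains are $0$, $\ell_i$ and $-2$. Lemma 3, (P1) and (P2) give the claim.

Now let $T$ be split with $|T|\ge2$. Since $|v_i|\le1$,
$$\pi_i\le\tfrac34\ \Rightarrow\ \gamma_i^R\ge\tfrac16,\qquad\pi_i\le\tfrac13\ \Rightarrow\ \gamma_i^L\ge\tfrac43,\qquad\gamma_i^R-\gamma_i^L\ge\tfrac43.\tag{2}$$
Consider any Stage-2 equilibrium. By Lemma 3, every leader implements a best available option.

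Take a right end $i$. We claim that $\alpha_i\le1/3$. If $\sum_{k\ne i}s_k<1/3$, then $\alpha_i=0$ by (P1). Otherwise, since followers do not signal,
$$\pi_i\le\prod_{k\in T\setminus\{i\}}(1-s_k)\le\exp(-1/3)<\tfrac34.$$
Then (2) gives $s_i=2/3$, which proves the claim.

Every other end $k$ therefore has $\pi_k\le1/3$, and so $s_k=2/3$ by (2). At least one such end exists, so $\pi_i\le1/3$ as well. By (2), all right ends implement the right option and all left ends implement the left option. The remaining leaders have only the silent option.

This fixes every $\lambda_k$ and $\rho_k$. Consequently $\widetilde\psi_{k,c}(x)=\psi_{k,c}(m_{-k}(T))$, and the unique best right signal of a right end $k$ is $m_k(T)$. Every leader $k$ has $\sum_{j\ne k}s_j\ge2/3$ and $\rho_{k-1}=\lambda_{k+1}=0$, so her unique best passive action is $\mathsf{alarm}_\emptyset$. The followers' actions are fixed by (P1), (P2) and the reward condition in Lemma 3. Hence the outcome is $x^T$.

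Conversely, take any response rule that answers the announcements in $x^T$ with the followers' actions in $x^T$. Every leader has $\pi_i\le1/3$, so by (2) she implements a best available option. By Lemma 3, she has no profitable deviation. □

**Lemma 5 (Decoding).** *Fix $i$. The tuple $m_{-i}(T)$ is entirely blank exactly when $T\in\{\emptyset,\{i\},[n]\}$. Every other $T$ is determined by $m_{-i}(T)$.*

*Proof.* Every split $T\ne\{i\}$ has an end other than $i$, which gives the first statement.

Let $T$ be such a set. If some $k\ne i$ has message $\mathsf{right}_c$, then $c$ and the other visible weights determine $|m_i(T)|$ modulo 3, and hence exactly. Otherwise $i$ must be a right end, so $|m_i(T)|=2$. In both cases we recover all left ends and all right ends.

The ends belong to $T$. Any other player $j$ belongs to $T$ exactly when the first end in the sequence $j-1,j-2,\dots$ is a left end. □

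**Completing the construction.** Define
$$w_i(m_{-i}(T))=U_i(T)-g_i(x^T),$$
and put $w_i=0$ on all other tuples. Since $g_i(x^\emptyset)=0$ and $g_i(x^{\{i\}})=\ell_i$, the right side equals $N_i$ for each of $T=\emptyset,\{i\},[n]$. By Lemma 5, $w_i$ is therefore well defined.

Let $u_i=g_i+\widetilde w_i$. Then $u(x^T)=U(T)$ for every $T$. The dominance relations are those of the core game, and by Lemma 2 the Stage-2 outcomes are those listed in Lemma 4. Thus $X(T)=\{U(T)\}$, except that $X(\{i\})=\{U(\{i\}),N\}$ when $\ell_i=0$.

In the exceptional case both vectors pay $N_i$ to player $i$, so selecting $U$ is optimistic. This proves (b). Under the condition in (c) the two vectors coincide, so the game is selection-free. If all $\ell_i>0$, Lemma 4 gives a unique outcome at every $T$. □

### B.3 Proof of Theorem 2 (Polymatrix Realization)

**The core game.** For split $S$, let $j(S)$ be the smallest player outside $S$. For distinct $i,j$, fix a third player $\kappa(i,j)\notin\{i,j\}$.

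Player $i$ has passive actions $\mathsf{pay}_D$ for $D\subseteq[n]\setminus\{i\}$, and signals $\mathsf{sig}_S$ for split $S\ni i$. This makes $2^n-1$ actions. Under $x_i$, define:

- $s_i$, the probability of a signal;
- $s_{ij}$, the probability of a signal $\mathsf{sig}_S$ with $j(S)=j$;
- $t_{ik}$, the probability of a signal $\mathsf{sig}_S$ with $k\in S$;
- $r_{ik}$, the probability of an action $\mathsf{pay}_D$ with $k\in D$.

Put $\eta=\frac12\min\{1,\ell_1,\dots,\ell_n\}$ and $\varepsilon=\eta/(2n)$. The core payoffs $g$ consist of three kinds of transfers.

1. Each player $i$ pays $3s_i$ to her cyclic successor.
2. For $i\ne j$, player $\kappa(i,j)$ pays $(2+\ell_i)r_{ji}$ to player $i$.
3. For $i\ne k$, player $k$ pays $\varepsilon h_{ik}$ to player $i$, where
$$h_{ik}=r_{ik}\big(s_{ki}-\tfrac23\big)+t_{ik}\big(s_k-\tfrac13\big).$$

Each transfer depends either on one player's action, or only on the actions of its payer and recipient. So the game is zero-sum and polymatrix.

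Since $|h_{ik}|\le1$, transfers of the third kind contribute at most $\eta\le1/2$ in magnitude to any payoff. Transfers of the second kind do not depend on the actions of their payer or recipient. Hence signals are strictly dominated.

A follower $j$ therefore chooses $D$ to maximize $\sum_{i\in D}(s_{ij}-2/3)$. She has $r_{ji}=1$ if $s_{ij}>2/3$, and $r_{ji}=0$ if $s_{ij}<2/3$. At a tie, any value is allowed. In particular, the unique Nash equilibrium has everyone play $\mathsf{pay}_\emptyset$, with payoff vector $0$.

**Generous followers.** Fix a split $T$. Call the response rule *generous* if $r_{ji}=1$ at all ties, and let $\bar g(x_T)$ be the resulting payoff vector. With the other leaders fixed, the payoff of leader $i$ is
$$\bar g_i=\text{const}+\sum_ax_i(a)v_i(a)-3s_i+\sum_{j\notin T}\Big[(2+\ell_i)\mathbf 1\{s_{ij}\ge\tfrac23\}-\varepsilon\big(s_{ij}-\tfrac23\big)_+\Big].\tag{3}$$
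Here $v_i(a)$ is the value of $\varepsilon\big(\sum_{k\ne i}h_{ik}-\sum_{k\in T\setminus\{i\}}h_{ki}\big)$ when $i$ plays $a$. It is unaffected by the followers' response, and $|v_i(a)|\le\eta$.

Let $p$ be the maximum of $v_i$ over passive actions. Let $p'$ be its maximum over signals $\mathsf{sig}_S$ with $j(S)\notin T$. Ignore the constant in (3).

If $s_{ij}<2/3$ for all followers $j$, the payoff is at most $p$. Otherwise exactly one follower $j$ has $s_{ij}\ge2/3$, and the payoff is at most $\ell_i+\frac13p+\frac23p'$. Equality holds exactly when $s_i=s_{ij}=2/3$ and only signals attaining $p'$ and passive actions attaining $p$ are used. This bound is attainable, and it exceeds $p$ by at least $\ell_i-\frac43\eta>0$.

Thus, in any equilibrium of the leaders' game $\bar g$, each leader $k$ has $s_k=2/3$ and $s_{ki}=0$ for all leaders $i$. Suppose that the leaders other than $i$ behave in this way. Up to an additive constant, the signals with $j(S)\notin T$ then have values
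$$v_i(\mathsf{sig}_S)=\tfrac\varepsilon3\big(|S\cap T|-|S\setminus T|\big).$$
Up to another constant, $v_i(\mathsf{pay}_D)=-\frac23\varepsilon|D|$. The unique maximizers are $S=T$ and $D=\emptyset$. It follows that the leaders' game $\bar g$ has exactly one equilibrium,
$$x_i=\tfrac23\,\mathsf{sig}_T+\tfrac13\,\mathsf{pay}_\emptyset\qquad(i\in T).\tag{4}$$
Together with the generous rule, it is a Stage-2 equilibrium. Let $G(T)$ be its payoff vector. For $T=\{i\}$, all transfers of the third kind vanish, so $G_i(\{i\})=-2+(2+\ell_i)=\ell_i$.

**Arbitrary tie-breaking.** Consider any announcements and any follower equilibrium. For $i\in T$ and $j\notin T$ with $s_{ij}=2/3$, put $z_{ij}=(2+\ell_i)(1-r_{ji})\ge0$. Put $z_{ij}=0$ for all other pairs. Writing $\mathbf e_k$ for the unit vectors of $\mathbb R^n$, we have
$$g=\bar g(x_T)+\sum_{i\ne j}z_{ij}\big(\mathbf e_{\kappa(i,j)}-\mathbf e_i\big).\tag{5}$$

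Now take any Stage-2 equilibrium. If leader $i$ deviates to an announcement $y$ with $s_{ij}\ne2/3$ for all followers $j$, then by (5) she receives at least $\bar g_i(y,x_{T\setminus\{i\}})$. An announcement with a tie at $j$ can be approached by tie-free ones, by mixing in a little more of a signal aimed at $j$. The payoff (3) converges along this approach. Her equilibrium payoff therefore satisfies
$$g_i\ \ge\ \sup_y\bar g_i(y,x_{T\setminus\{i\}})\ \ge\ \bar g_i(x_T).\tag{6}$$
On the other hand, summing (5) over the leaders gives
$$\sum_{i\in T}g_i=\sum_{i\in T}\bar g_i(x_T)-\sum_{\kappa(i,j)\notin T}z_{ij}.$$
So both inequalities in (6) are equalities for every leader, and $z_{ij}=0$ whenever $\kappa(i,j)$ is a follower. The equalities show that $x_T$ is the profile (4) and that each leader receives $G_i(T)$. By (5), each follower also receives her coordinate of $G(T)$. Every Stage-2 equilibrium thus has announcements (4) and payoffs $G(T)$.

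**Inserting the table.** For split $T$, let $R(T)=U(T)-N-G(T)$. We choose vectors $w^{k,T}\in\mathbb R^n$, for $k\in T$, such that
$$w^{k,T}_k=0,\qquad\sum_{k\in T}w^{k,T}=R(T).$$
If $T=\{k\}$, take $w^{k,T}=R(T)$, whose $k$th coordinate is zero. Otherwise pick distinct $k,k'\in T$ and put
$$w^{k',T}=R_k(T)\big(\mathbf e_k-\mathbf e_{j(T)}\big),\qquad w^{k,T}=R(T)-w^{k',T},$$
with all remaining vectors zero. Define
$$u(x)=g(x)+N+\tfrac32\sum_{T\text{ split}}\ \sum_{k\in T}x_k(\mathsf{sig}_T)\,w^{k,T}.$$
This game is polymatrix. By Lemma 2, it has the same Stage-2 equilibria as the core game. By (4), their payoffs are $U(T)$ at split profiles, and they are $N$ at the other two profiles.

If $U$ is constant-sum, each $R(T)$ has coordinate sum zero, and so does each $w^{k,T}$. The game is then constant-sum. □

### B.4 Proof of Theorem 3 (Optimal Certification)

**Lower bound.** We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). In our Gaussian model it states the following. Let $\tau_T$ count the pulls of $T$. For any tables $U,U'$, any algorithm that stops almost surely on both, and any event $\mathcal E$ determined at stopping,
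$$\sum_{T\in\mathcal P}\mathbb E_U[\tau_T]\,\frac{\|U(T)-U'(T)\|_2^2}{2\sigma^2}\ \ge\ \mathrm{kl}\big(\Pr\nolimits_U(\mathcal E),\Pr\nolimits_{U'}(\mathcal E)\big).$$

We may assume $\mathbb E_U\tau<\infty$. Fix $e=(i,S)\in\mathcal W$. The two linear forms defining $K_e(U)$ are independent. Hence the points $z\in K_e(U)$ at which all wedges of player $i$ are nonzero are dense in $K_e(U)$.

Replacing $U_i$ by such a $z$ gives a table $U'\in\Theta$ in which $e$ has the opposite sign. By Theorem 1, selection-free nine-action games induce both $U$ and $U'$. Let $\mathcal E$ be the event that the certifier returns the signs of $U$. Then
$$\sum_T\mathbb E_U[\tau_T]\,(U_i(T)-z_T)^2\ \ge\ 2\sigma^2\,\mathrm{kl}(1-\delta,\delta).$$
By continuity, this holds on all of $K_e(U)$. So $\mu_T=\eta+\mathbb E_U[\tau_T]/\mathrm{kl}(1-\delta,\delta)$ is feasible for every $\eta>0$. This proves (a).

**Comparison with $H(U)$.** Take $\mu_T=4\sigma^2/d_T^2$. To reach $K_e(U)$ from $U_i$, the two coordinates incident to $e$ must move by at least $|\Delta_i(S)|$ in total. The squared distance is therefore at least $(4\sigma^2/\Delta_i(S)^2)\cdot\Delta_i(S)^2/2=2\sigma^2$. Hence $C(U)\le4H(U)$.

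Conversely, let $T$ be split, and let $e=(i,S)$ be an incident wedge of magnitude $d_T$. We have $T\ne\{i\}$, because $S$ is nonempty and omits $i$. Moving only coordinate $T$ by $d_T$ therefore reaches $K_e(U)$. So feasibility forces $\mu_T\ge2\sigma^2/d_T^2$.

Every wedge incident to the simultaneous profile is also incident to a split profile. Thus $d_\emptyset^{-2}\le\sum_{T\text{ split}}d_T^{-2}$, which gives $C(U)\ge H(U)$.

**ELIMINATE.** Conditional on earlier phases, the error of a wedge estimate in phase $p$ is sub-Gaussian with variance proxy $2\sigma^2/2^p$. A given wedge receives a wrong sign in that phase with probability at most $\exp(-h_p)$. The sum of these bounds over wedges and phases is $\delta$.

Let $p_T$ be the least $p\ge1$ with $2^p\ge16\sigma^2h_p/d_T^2$. Since $h_{p+1}\le2h_p$, the threshold is at most $d_T/2$ from phase $p_T$ on. For $j\ge0$, a wedge incident to $T$ survives phase $p_T+j$ with probability at most
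$$\exp\Big(-\frac{2^{p_T+j}d_T^2}{16\sigma^2}\Big)\le\exp(-2^jh_{p_T})\le(8W)^{-2^j}.$$
So $T$ is pulled in phase $p_T+j+1$ with probability at most $8^{-2^j}$, and
$$\mathbb E\,\tau_T\le2^{p_T+1}\Big(1+\sum_{j\ge0}2^j8^{-2^j}\Big)=O(2^{p_T}).$$
By minimality, $2^{p_T}\le\max\{2,\,32\sigma^2h_{p_T}/d_T^2\}$. Solving this inequality, using $h_p\le\log(W/\delta)+2\log(p+1)$, gives the bound in (c).

**Correctness of CONE-CERTIFY.** Condition on the pulls of step 1, and suppose that step 2 is reached. The properties of projection onto a closed convex cone, together with feasibility of $\mu$, give
$$\langle\nu^e,z\rangle_\mu\le0\ \text{ for }z\in K_e(V),\qquad\langle\nu^e,V_i\rangle_\mu=\|V_i-z^e\|_\mu\ge\sqrt2\sigma.\tag{7}$$
The variable $\langle\nu^e,Y_i-U_i\rangle_\mu$ is sub-Gaussian with variance proxy
$$\sigma^2\sum_T\frac{\mu_T^2(\nu^e_T)^2}{\lceil k\mu_T\rceil}\le\frac{\sigma^2}{k}.$$
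If the signs of $V$ are wrong, fix one wrong wedge $e=(i,S)$. It lies in $\mathcal W$, and $U_i\in K_e(V)$ because $\ell_i>0$. By (7), its test passes with probability at most $\exp(-k/(1+\theta)^2)=\delta/2$. Step 4 adds at most $\delta/2$ to the error probability.

**Cost of CONE-CERTIFY.** Fix $\eta>0$ and an allocation $\mu^\circ$ feasible for $U$, and let $b\to\infty$. Step 1 costs $o(b)$ pulls. Let $\mathcal G$ be the event $\|V-U\|_\infty\le b^{-1/5}$. Its complement has probability at most
$$2n2^n\exp\big(-b^{1/10}/(2\sigma^2)\big)=o(1/b).$$
Step 2 never costs more than $O(b^2)$, so its contribution on this complement is $o(b)$.

On $\mathcal G$, for large $b$, the table $V$ has the same signs and cones as $U$. By the triangle inequality, $(1+\eta)\mu^\circ$ is feasible for $V$. Step 2 is then reached, and it costs at most
$$k\big((1+\eta)|\mu^\circ|+1/b\big)+2^n=(1+\eta)|\mu^\circ|\,b+o(b).$$
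On the same event $|\mu|$ is bounded, so (7) and Cauchy–Schwarz give
$$\langle\nu^e,U_i\rangle_\mu\ge\sqrt2\sigma-O(b^{-1/5}).$$
For large $b$, this exceeds the threshold of step 3 by at least $\sigma\theta$. Each test therefore fails with probability at most $\exp(-k\theta^2/2)=o(1)$.

Thus step 4 is reached with probability $o(1)$. By (c), its conditional expected cost is $O(b)$. Altogether,
$$\mathbb E_U\tau\le(1+\eta)|\mu^\circ|\,b+o(b).$$
Letting $\eta\downarrow0$ and $|\mu^\circ|\downarrow C(U)$ proves (b). □
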